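# A Sketch-Based Method for Exact Personalized Sampling of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system built on determinantal point processes (DPPs) must draw $k$ diverse items out of $N$ for each user, and each user weights the $D$ item features differently. After preprocessing, the tree-based method of Gillenwater et al. (2019) draws such a sample in $O(k^2D^2\log N+D^3)$ time, and its later refinement keeps the $D^3$ term. We reduce the expected time to $\tilde O(Dk+k^\omega)$, where $\omega$ is the matrix multiplication exponent. The bound does not depend on $N$ and holds for both DPPs and $k$-DPPs. Preprocessing is randomized and succeeds with high probability. Once it has succeeded, every sample is exact, for every choice of weights. We also show that, under the online matrix-vector conjecture, the term $Dk$ cannot be improved by a polynomial factor, even for approximate sampling.

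## 1. Introduction

A list of recommendations is more useful when its entries differ from one another. DPPs express this preference as a distribution over sets, so a system can serve a fresh, varied list on every visit. Because catalogs are large, it pays to preprocess the items once and then answer each request without scanning them.

Gillenwater et al. (2019) showed that this is possible even when each request carries its own feature weights. Their Theorem 2 gives $O(ND^2)$ preprocessing and $O(k^2D^2\log N+D^3)$ time per sample. Each request pays for an eigendecomposition of a $D\times D$ matrix and reads another such matrix at every tree node it visits. The method therefore needs $D$ to be small. We remove both costs.

**Speed.** Our sampler draws $k$ features and then draws $k$ items using only those features. Both phases take expected time $\tilde O(Dk+k^\omega)$. For $k$ much smaller than $D$, this is less than the time needed to read the $D\times D$ dual kernel.

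**Exactness.** Within this budget we only estimate the importance of most features, and an estimate can be wrong by an arbitrarily large factor. We show how to flip a coin whose bias is exactly the probability that the sample avoids all underestimated features, usually without finding out which features these are. A perfect sampler then handles the remaining features.

**Optimality.** We reduce online matrix-vector multiplication to personalized sampling. Under the standard conjecture for that problem, our running time is optimal up to subpolynomial factors when $k$ is a fixed power of $D$ and $D\ge k^{\omega-1}$.

**Related work.** The best published bound for personalized sampling that we know of is $O(kD^2\log N+k^2D^2+D^3)$, due to Han et al. (2022). Their method also permits non-diagonal weight matrices, which ours does not.

Much more is known when the kernel is fixed in advance. Intermediate sampling gives exact samples in time independent of $N$ (Dereziński, 2019; Dereziński et al., 2019a; Calandriello et al., 2020). An elementary DPP can be sampled exactly in expected time $O(k^3\log k)$ (Dereziński et al., 2019b; Barthelmé et al., 2023). Anari et al. (2022) sample a $k$-DPP approximately in $\tilde O(k^\omega)$ time after $\tilde O(Nk^{\omega-1})$ preprocessing. A change of weights invalidates the preprocessing of all these methods. One can, however, combine the last of them with Equation 1 below to obtain approximate personalized $k$-DPP samples in $\tilde O(Dk^{\omega-1})$ time. Our sampler is exact and improves on that combination by a factor of up to $k^{\omega-2}$.

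Several of our tools are borrowed:

- Bounding chains come from perfect simulation (Propp & Wilson, 1996; Häggström & Nelander, 1998). Decreusefond et al. (2013) applied them to DPPs.
- The law of the union of a DPP sample and an independent sample underlies intermediate sampling (Dereziński, 2019).
- We estimate leverage scores by recursive halving (Cohen et al., 2017) and random probes (Spielman & Srivastava, 2011).
- Göbel et al. (2024) also obtain exactness from a slow branch that is rarely taken.

The new ingredients are the coin of Section 4.2, the coalescence bound of Section 4.3, and the exact item filter of Section 5.

## 2. Background and Notation

The DPP with positive semi-definite (PSD) kernel $L$ gives a set $Y$ probability proportional to $\det(L_Y)$. The $k$-DPP is its restriction to sets of size $k$. Let $B\in\mathbb R^{D\times N}$, $D\le N$, have columns $b_j$, and let $C=BB^\top$. A query is a diagonal matrix $W=\mathrm{diag}(w)$, which defines
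$$\hat L=B^\top W^2B,\qquad \hat C=WCW.$$
A $k$-DPP query also specifies $k\le\mathrm{rank}(\hat L)$. For a DPP query we write $k=1+\mathbb E|Y|$, which the algorithm need not know.

Real arithmetic, comparisons, elementary functions, and uniform or Gaussian draws have unit cost. We fix any $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied, and hence factored and pseudo-inverted, in $O(n^\omega)$ time. Given $\delta\in(0,\frac12]$, set $\Lambda=\lceil c_0\log(2D/\delta)\rceil$ for a large absolute constant $c_0$. The notation $\tilde O$ hides powers of $\Lambda$, and $\mathrm{poly}$ means $(D\Lambda)^{O(1)}$. A probability is *negligible* if it is at most $\mathrm{poly}\cdot2^{-\Lambda}$. By Cauchy–Schwarz, work whose second moment is $\mathrm{poly}$ and which is done with negligible probability costs $O(1)$ in expectation.

**Two phases.** The Cauchy–Binet formula gives
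$$\det(\hat L_Y)=\sum_{T}\det(\hat C_T)\cdot\frac{\det(B_{TY})^2}{\det(C_T)},\tag{1}$$
where $T\subseteq[D]$ ranges over sets with $|T|=|Y|$ and $\det(C_T)>0$. The last factor sums to one over $Y$ and is an elementary DPP. Let $\mu$ be the DPP or $k$-DPP on *features* with kernel $\hat C$. It suffices to draw $T\sim\mu$ and then draw $Y$ from that elementary DPP.

**Sequential rejection.** The following sampler is known (Dereziński et al., 2019b; Barthelmé et al., 2023). Consider a $k$-DPP, possibly elementary, with sample $T$ and marginals $\pi_x$. Propose independent points with law $\pi/k$. If $A$ has been accepted so far, accept a proposal $x\notin A$ with probability $\Pr(x\in T\mid A\subseteq T)/\pi_x$, which is at most one by negative dependence. A proposal succeeds with probability $(k-|A|)/k$, and the accepted point is distributed as the next point in a random ordering of $T$. An exact sample therefore takes $kH_k$ proposals on average, where $H_k$ is the harmonic number.

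**Reweighting.** Factor $C=F^\top F$ with $F\in\mathbb R^{D\times D}$. Let $c_x$ be the columns of $F$, let $f_x=w_xc_x$, and let $f_A$ be the matrix with columns $f_x$, $x\in A$. For $y\in\mathbb R^D_{\ge0}$ define
$$Z(y)=\sum_T\det(\hat C_T)\prod_{x\in T}y_x,\qquad G(y)=\sum_xy_xf_xf_x^\top .$$
For a DPP the sum is over all $T$, so $Z=\det(I+G)$, and we set $\theta=1$. For a $k$-DPP it is over $|T|=k$, so $Z=e_k(G)$, the $k$th elementary symmetric function of the eigenvalues, and we set $\theta=e_k(G)/e_{k-1}(G)$. When $Z(y)>0$, let $\mu_y$ be the distribution proportional to the terms of $Z(y)$, and put
$$M(y)=G(y)+\theta(y)I,\qquad\sigma_x(y)=f_x^\top M(y)^{-1}f_x,\qquad\rho_x(y)=\partial_x\log Z(y).$$
The marginal of $x$ under $\mu_y$ is $y_x\rho_x(y)$. The expected size is $m(y)=\sum_xy_x\rho_x(y)$. We have $\mu=\mu_{\mathbf 1}$ and $m(\mathbf 1)\le k$.

**Proposition 1.** *On $\{y\ge0:Z(y)>0\}$, for all $x$ and all $E\subseteq[D]$:*

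*(a) $\rho_x(y)$ and $Z(y+\mathbf 1_E)/Z(y)$ are nonincreasing in $y$, while $\theta$, $M$ and $m$ are nondecreasing.*

*(b) $\sigma_x\le\rho_x\le2\sigma_x$.*

*(c) $Z(y+\mathbf 1_E)/Z(y)\le\det(I+2f_E^\top M(y)^{-1}f_E)$.*

All proofs are collected in the appendix.

## 3. Preprocessing and Determinant Updates

In place of a tree we store one alias table and one Gaussian sketch.

**Algorithm 1** Preprocessing

1. Compute $C$, $F$, and the leverage scores $\ell_j=b_j^\top C^+b_j$.
2. Build an alias table that draws item $j$ with probability proportional to $\ell_j$ in constant time.
3. Draw a standard Gaussian matrix $\Gamma$ with $D$ columns and $3D+1$ *blocks* of $\Lambda$ rows. Store $\Gamma$ and $\Gamma F$.

Let $\Gamma_s$ consist of the first $s$ blocks, and let $P_S^\perp$ project onto the orthogonal complement of $\{c_x:x\in S\}$. We call $\Gamma$ *good* if it has three properties, none of which involves $W$.

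- **(G1)** If $s\le3D+1$ and $v$ is a unit vector spanned by at most $s$ columns of $F$, then $\frac12\le\|\Gamma_sv\|^2/(\Lambda s)\le2$.
- **(G2)** If $s\le D$ and $v$ is a unit vector supported on the first $s$ coordinates, then $\|\Gamma_sv\|^2\le2\Lambda s$, and at least half the entries of $\Gamma_sv$ have magnitude at least $\frac12$.
- **(G3)** For every block $\Gamma'$ and every $S\subseteq[D]$, there is a set $S'$ with $|S'|\le|S|$ such that $\|P^\perp_{S\cup S'}c_x\|^2\le2\|\Gamma'P_S^\perp c_x\|^2/\Lambda$ for all $x$.

**Proposition 2.** *$\Gamma$ is good with probability at least $1-\delta$.*

From now on $\Gamma$ is fixed and good. We also need to maintain determinants under updates whose locations, but not values, are known in advance. The next result applies the elimination step of Labahn et al. (2017) recursively along the update sequence, in the manner of dynamic algorithms with lookahead (Sankowski & Mucha, 2010).

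**Proposition 3.** *For $J\in\mathbb R^{n\times n}$ let*
$$P(z)=\det\big(\mathrm{diag}(\alpha)+z\,\mathrm{diag}(\beta)J\big)=\sum_Tz^{|T|}\det(J_T)\prod_{x\in T}\beta_x\prod_{x\notin T}\alpha_x,$$
*with $\alpha=\mathbf 1$ and $\beta=0$ initially. Fix a sequence of $t$ indices. At each index $x$ in turn, we must report the polynomials $P^0,P^1$ that are the coefficients of $\alpha_x,\beta_x$ in $P$. We then receive new values of $\alpha_x,\beta_x$ that keep $P\ne0$. All steps can be done in total time $(n+t)^\omega\log^{O(1)}(n+t)$.*

Take $J=\hat C$ restricted to the support of $y$, and set $\beta=y$. Then $Z(y)$ is $P(1)$ or the coefficient of $z^k$, and $\theta$ and $\rho_x$ are ratios of such values. Setting $\alpha_x=0$ or $\beta_x=0$ conditions on $x\in T$ or $x\notin T$. So if $y$ has $n$ nonzero entries, we can sample $\mu_y$ one feature at a time in $\tilde O(n^\omega)$ time.

In particular, we can sample $\mu$ in $\mathrm{poly}$ time. The same holds for $\mu$ conditioned on avoiding a given set and, by taking differences of these values, on meeting it. Steps that we only bound by $\mathrm{poly}$ are marked *slow*.

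## 4. Sampling Features

### 4.1. Estimates

A *reference* is a matrix $R=G(r)+\tau I$ with $r\ge0$ and $\tau>0$, stored as $(r,\tau)$. Let $S$ be the support of $r$, let $s=3|S|+1$, and put $K_{xx'}=f_x^\top R^{-1}f_{x'}$. Define $\tilde K$ in the same way after replacing every $f_x$, also inside $R$, by $\Gamma_sf_x/\sqrt{\Lambda s}$. The identity
$$v^\top R^{-1}v=\min_u\Big\{\|u\|^2+\tau^{-1}\big\|v-\textstyle\sum_{x\in S}u_x\sqrt{r_x}f_x\big\|^2\Big\}$$
and (G1) give
$$\tfrac12K_A\preceq\tilde K_A\preceq2K_A\qquad\text{whenever }|A|\le2|S|+1.\tag{2}$$
A *probe* is a fresh vector $\xi\sim\mathcal N(0,\tilde K)$. Using $\Gamma F$, a probe costs $\tilde O(Ds+s^\omega)$. By the Woodbury identity, any $n$ exact values $K_{xx}$ can be computed from $\hat C$ in $O((n+s)^\omega)$ time.

For a $k$-DPP let $T_0$ be a $k$-set with $\det(\hat C_{T_0})>0$. For a DPP let $T_0=\emptyset$. Given estimates $q_x\ge0$, define
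$$p_x=1\quad(x\in T_0),\qquad p_x=\min\{1,\ 1/D+\Lambda^3q_x\}\quad(x\notin T_0).\tag{3}$$
A feature is *heavy* if $p_x=1$ and *light* otherwise. The set of *missed* features is
$$E=\{x\text{ light}:K_{xx}>q_x\}.$$
Let $y[X]$ have entries $1/p_x$ on $X$ and zeros elsewhere. A set $X\supseteq T_0$ is *certified* if $M(y[X])\succeq R/\kappa$, where $\kappa=200\Lambda$. This can be tested in $\tilde O((|X|+s)^\omega)$ time (Appendix D).

**Proposition 4.** *In expected time $\tilde O(Dk+k^\omega)$ we can compute $T_0$, $R$ and $q$ that, except with negligible probability, are* accurate, *meaning*
$$s=\tilde O(k),\qquad M(\mathbf 1)/(16\Lambda)\preceq R\preceq4M(\mathbf 1),\qquad K_{xx}\le q_x\le16K_{xx}\ \text{ for all }x.$$

Accuracy implies $E=\emptyset$, $\sum_xK_{xx}\le16\Lambda k$, and $\sum_xp_x=\tilde O(k)$. We cannot afford to verify it, since we can test only $\tilde O(k)$ features for membership in $E$. We will therefore use accuracy only to bound running times.

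### 4.2. A coin for the missed features

We want a coin with heads probability $\mu(T\cap E=\emptyset)$. If features are flagged at rates given by squared probes, as in a permanental process (Hough et al., 2006), the chance that no missed feature is flagged is an inverse determinant. Proposition 1(c) lets us compare this chance with the desired bias, and a slow branch supplies the difference.

**Algorithm 2** Coin

1. Draw $U$ by including each feature independently with probability $p_x$, and discard its missed members. If $U$ is not certified, set $a=0$ and go to Line 6.
2. For a block $\Gamma'$ let $\eta_x=\|\Gamma'P_S^\perp f_x\|^2/(\Lambda\tau)$. Among $\Lambda$ independent uniformly random blocks of $\Gamma_s$, use the one that minimizes $\sum_x\eta_x$.
3. Draw probes $\xi,\xi'$. Flag each $x$ independently with probability $1-\exp(-2\kappa(\xi_x^2+\xi_x'^2)-4\kappa\eta_x)$.
4. If no flagged feature is missed, **return** heads.
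5. (Slow.) Set $a=\det(I+4\kappa\tilde K_E)^{-1}\exp(-4\kappa\sum_{x\in E}\eta_x)$.
6. (Slow.) Draw $T\sim\mu$. Set $X=U\cup(T\setminus E)$ and $b=Z(y[X])/Z(y[X]+\mathbf 1_E)$.
7. **Return** heads with probability $(b-a)/(1-a)$, and tails otherwise.

**Proposition 5.** *For any $R$ and $q$, Algorithm 2 returns heads with probability exactly $\mu(T\cap E=\emptyset)$, in $\mathrm{poly}$ time. If they are accurate, its expected time is $\tilde O(Dk+k^\omega)$.*

### 4.3. A perfect sampler for the other features

Let $U$ include each $x\notin E$ independently with probability $p_x$, and define
$$\nu(X)=\Pr(U=X)\,Z(y[X])/Z(\mathbf 1_{[D]\setminus E}).$$
If $X\sim\nu$ and $T\sim\mu_{y[X]}$, then $T$ has law $\mu(\cdot\mid T\cap E=\emptyset)$ (Lemma 1).

We sample $\nu$ by Glauber dynamics, with heavy features always present. Each light feature has a rate-one Poisson clock, and each ring carries a uniform *mark* $V\in[0,1]$. Rings of missed features are ignored. When $x$ rings, it is placed in $X$ if
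$$V\le a_x(X):=\frac{p_x+\rho}{1+\rho},\qquad\rho=\rho_x(y[X\setminus x]),$$
and is removed otherwise. Note that $p_x\le a_x\le p_x+\rho$ and that $a_x$ is nonincreasing in $X$.

Give each light feature an additional uniform mark at time zero. Let $U_t$ consist of the heavy features and the light $x\notin E$ whose latest mark at time $t$ is at most $p_x$. Define $U_t^+$ likewise with $2p_x$. The *core* of $(i,i+1]$ consists of the members of $U_i$ that do not ring in that interval.

**Algorithm 3** Feature sampling outside $E$

1. Draw all clocks and marks on $[0,2\Lambda]$. Call $x$ *active* if it is heavy or has a mark at most $2p_x$. Discard the active features that are missed.
2. Go to Line 6 unless every clock rings by time $\Lambda$ and the cores for $i=\Lambda,\dots,2\Lambda-1$ are all certified.
3. Set $X^-=U_\Lambda$ and $X^+=U^+_\Lambda$.
4. At each later ring $(x,V)$ of an active feature, update both sets simultaneously: $x\in X^+$ iff $V\le a_x(X^-)$, and $x\in X^-$ iff $V\le a_x(X^+)$.
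5. If $X^-=X^+$ at time $2\Lambda$, **return** $T\sim\mu_{y[X^-]}$.
6. (Slow.) Draw $X_0\sim\nu$ independently, run the dynamics with the same clocks and marks, and **return** $T\sim\mu_{y[X_{2\Lambda}]}$.

**Proposition 6.** *For any $R$ and $q$, Algorithm 3 samples $\mu(\cdot\mid T\cap E=\emptyset)$ exactly, in $\mathrm{poly}$ expected time. If they are accurate, its expected time is $\tilde O(D+k^\omega)$.*

## 5. Personalized Sampling

It remains to draw the items. Let $t=|T|$, choose a square $Q$ with $Q^\top Q=C_T^{-1}$, and put $v_j=QB_{Tj}$. The elementary DPP in Equation 1 has marginal kernel $(v_i^\top v_j)_{ij}$. The row space of $B_{T,:}$ lies inside that of $B$, so $\|v_j\|^2\le\ell_j$. For $\ell_j>0$ put $u_j=v_j/\sqrt{\ell_j}$.

Accepting an alias draw with probability $\|u_j\|^2$ would give a valid proposal, but evaluating this for every draw is too costly. We first screen each draw with a single inner product. Let $g$ be a uniformly random row of $\Gamma_t$, cut to its first $t$ entries, and let $\phi_j=\mathbb E_g\min\{1,(g^\top u_j)^2\}$.

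**Algorithm 4** Personalized sampling

1. Compute $T_0,R,q$ by Proposition 4, and run Algorithm 2.
2. On heads, draw $T$ by Algorithm 3. On tails, draw $T\sim\mu(\cdot\mid T\cap E\ne\emptyset)$ slowly. Set $Y=\emptyset$.
3. While $|Y|<t$:
   - Draw items from the alias table until $t$ draws have *passed*. A draw $j$ passes with probability $\min\{1,(g^\top u_j)^2\}$, for a fresh $g$.
   - Keep each passed draw with probability $\|u_j\|^2/(8\phi_j)$.
   - Extend $Y$ by sequential rejection, using the kept draws as proposals.
4. **Return** $Y$.

**Proposition 7.** *Given $T$, Line 3 samples its elementary DPP exactly, in expected time $\tilde O(Dt+t^\omega)$.*

Putting the two phases together gives our main result.

**Theorem 1 (Exact personalized DPP sampling).** *Let $B\in\mathbb R^{D\times N}$ and $\delta\in(0,\frac12]$. Then:*

- *Preprocessing takes $O(ND^{\omega-1})+\tilde O(D^\omega)$ time, stores $O(N)+\tilde O(D^2)$ numbers besides $B$, and succeeds with probability at least $1-\delta$.*
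- *If it succeeds, then for every diagonal $W$, Algorithm 4 returns an exact sample from the DPP or $k$-DPP with kernel $B^\top W^2B$ in expected time $\tilde O(Dk+k^\omega)$.*

Queries do not modify the stored data. The single failure probability $\delta$ therefore covers an unlimited sequence of adaptively chosen queries. It can also be removed at a higher cost per sample.

**Corollary 1.** *After deterministic $O(ND^{\omega-1})$ preprocessing, exact personalized samples can be drawn in expected time $\tilde O(Dk^{\omega-1})$.*

The table compares the exact personalized samplers. For $\omega<3$ and $\delta=D^{-O(1)}$, our bounds are polynomially smaller for all $N$ and $k$. They are expected times, whereas the tree bounds hold for every sample of size $k$. When $W$ is fixed in advance, as in Theorem 1 of Gillenwater et al. (2019), the term $Dk$ is avoidable and specialized samplers can be faster than ours.

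| Method | Preprocessing | Time per sample |
|---|---|---|
| Gillenwater et al. (2019) | $O(ND^2)$ | $O(k^2D^2\log N+D^3)$ |
| Han et al. (2022) | $O(ND^2)$ | $O(kD^2\log N+k^2D^2+D^3)$ |
| Corollary 1 | $O(ND^{\omega-1})$ | $\tilde O(Dk^{\omega-1})$ |
| Theorem 1 | $O(ND^{\omega-1})+\tilde O(D^\omega)$ | $\tilde O(Dk+k^\omega)$ |

## 6. Lower Bound

The online matrix-vector (OMv) conjecture says that, for every $\epsilon>0$, no algorithm with error probability at most $1/3$ multiplies an $n\times n$ Boolean matrix by $n$ vectors, revealed one at a time, in total time $O(n^{3-\epsilon})$ (Henzinger et al., 2015). We assume it in the model of computation used by the sampler.

**Theorem 2.** *Assume the OMv conjecture, and fix $\gamma\in(0,1]$ and $\epsilon>0$. No personalized DPP or $k$-DPP sampler with polynomial preprocessing has expected time $O((Dk)^{1-\epsilon})$ on all instances with $k=\Theta(D^\gamma)$. This holds even for weights in $\{0,1\}$ and total variation error $1/4$.*

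## 7. Conclusion

Personalized DPP samples can be drawn exactly, without a tree or an eigendecomposition, in expected time nearly linear in the number of features. Under OMv, the term $Dk$ is necessary up to subpolynomial factors. We do not know whether the term $k^\omega$ is necessary. Our results are asymptotic: the logarithmic factors are large, the analysis assumes exact arithmetic, and we have not run experiments.

## Appendix

### A. Proof of Proposition 1

DPPs and $k$-DPPs are strongly Rayleigh (Borcea et al., 2009; Anari et al., 2016). In particular, for any family of vectors $f_x$, we have $Z\,\partial_x\partial_{x'}Z\le\partial_xZ\,\partial_{x'}Z$ on $y\ge0$. So each $\rho_x$ is nonincreasing, and so is
$$\log\frac{Z(y+\mathbf 1_E)}{Z(y)}=\int_0^1\sum_{x\in E}\rho_x(y+t\mathbf 1_E)\,dt.$$
For a $k$-DPP, adjoin with weight zero a unit vector orthogonal to all the $f_x$. Its value of $\rho$ is $1/\theta$, so $\theta$ and $M$ are nondecreasing. Finally, $m$ equals $k$ or $\mathrm{tr}(G(I+G)^{-1})$. This proves (a).

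Write $G(y)=V\mathrm{diag}(\lambda)V^\top$ and $Z(y)=Z_0(\lambda)$, where $Z_0$ is $\prod_i(1+\lambda_i)$ or $e_k(\lambda)$. Let $h_i=\partial_iZ_0/Z_0$ and $H=V\mathrm{diag}(h)V^\top$. For $\Sigma=V^\top f_Ef_E^\top V$, expansion into principal minors gives
$$Z(y+t\mathbf 1_E)=\sum_{A\subseteq[D]}t^{|A|}\det(\Sigma_A)\,\partial^AZ_0(\lambda).$$
The linear term shows that $\rho_x=f_x^\top Hf_x$.

The polynomial $Z_0$ is $Z$ for an orthonormal family, so (a) applies to it. If $\partial^AZ_0>0$ and $i\notin A$, sending $\lambda_A\to\infty$ gives $\partial_i\partial^AZ_0\le h_i\,\partial^AZ_0$. Since $Z_0(\lambda)>0$, the case $\partial^AZ_0(\lambda)=0$ arises only for a $k$-DPP with $|A|>k$, where the derivative vanishes identically. Hence $\partial^AZ_0/Z_0\le\prod_{i\in A}h_i$, and
$$Z(y+\mathbf 1_E)/Z(y)\le\det(I+\mathrm{diag}(h)\Sigma)=\det(I+f_E^\top Hf_E).$$

Parts (b) and (c) now follow from $M^{-1}\preceq H\preceq2M^{-1}$. For a DPP, $H=M^{-1}$. For a $k$-DPP, $h_i=e_{k-1}(\lambda_{-i})/e_k(\lambda)$, so $\lambda_ih_i\le1$ and $\theta h_i\le1$, which gives the upper bound. Monotonicity of $\theta$ gives $e_k(\lambda_{-i})\le\theta e_{k-1}(\lambda_{-i})$. Thus $e_k(\lambda)\le(\lambda_i+\theta)e_{k-1}(\lambda_{-i})$, which is the lower bound. ∎

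### B. Proof of Proposition 2

The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+t$ of $\sqrt n$ except with probability $2e^{-t^2/2}$. Take $n=\Lambda s$, $d\le s$ and $t=\sqrt n/5$. For a given $s$, (G1) and the norm bound in (G2) involve at most $D^s+1$ subspaces. They therefore fail with probability at most $2(D^s+1)e^{-\Lambda s/50}$.

For unit $v\in\mathbb R^s$, the set $\{g:|g^\top v|\ge\frac12\}$ has Gaussian measure above $0.6$. These sets are unions of two halfspaces, so their class has VC dimension $O(s)$. By the Vapnik–Chervonenkis inequality, the rest of (G2) fails with probability $\exp(O(s\log\Lambda)-\Omega(\Lambda s))$.

Suppose (G3) fails for $\Gamma'$ and $S$, with $|S|=n$. Choosing violating features greedily gives $x_1,\dots,x_{n+1}$ with $\|\Gamma'z_i\|^2<\Lambda d_i^2/2$. Here $z_i=P_S^\perp c_{x_i}$, and $d_i$ is the distance from $z_i$ to the span of its predecessors.

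Fix $S$ and this sequence. Given $\Gamma'z_1,\dots,\Gamma'z_{i-1}$, the vector $\Gamma'z_i$ is Gaussian with covariance $d_i^2I$. The probability that it lies in a centered ball is largest when its mean is zero. So the $i$th inequality has conditional probability at most $\Pr(\chi^2_\Lambda<\Lambda/2)\le e^{-\Lambda/16}$. Hence (G3) fails with probability at most
$$(3D+1)\sum_{n\ge0}D^{2n+1}e^{-\Lambda(n+1)/16}.$$
For large $c_0$, all these probabilities sum to at most $\delta$. ∎

### C. Proof of Proposition 3

We use the following results of Zhou et al. (2012, Theorems 3.4, 3.7 and 4.1), restated by Labahn et al. (2017, Theorems 2.1 and 2.5 and the proof of Proposition 3.3). Let $\Phi$ be an $(l/2)\times l$ polynomial matrix of full row rank, and let $A$ be an $l\times l$ polynomial matrix. Suppose column $j$ of each has degree at most $d_j\ge0$, where $\sum_jd_j\le n$ and $l\le n$. Then a right kernel basis $\Omega$ of $\Phi$ and the product $A\Omega$ can be computed in $l^{\omega-1}n\log^{O(1)}n$ operations. The column degrees of $A\Omega$ are bounded by numbers that again sum to at most $n$.

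Pad with dummy indices and idle steps so that $n=t$ is a power of two. Row $x$ of our matrix is $\alpha_xa_x+\beta_xa_x'$, where $a_x$ is the $x$th unit row and $a_x'=zJ_{x,:}$. We halve the sequence of steps recursively. For an interval of $l$ steps we hold:

- a set $X$ of exactly $l$ indices that contains those visited in the interval;
- rows $a_x,a'_x\in\mathbb R[z]^l$ for $x\in X$, with common column degree bounds summing to at most $n$.

The invariant is that $P=c(z)\det(\alpha_xa_x+\beta_xa_x')_{x\in X}$ for all values of the variables indexed by $X$. Here $c$ is a nonzero rational function that we never compute.

On entering a half interval, choose its index set $X'\subset X$. The current rows indexed by $X\setminus X'$ form a matrix $\Phi$, which has full row rank because $P\ne0$. Complete its kernel basis $\Omega$ to an invertible matrix $[\Omega_0\ \Omega]$ over $\mathbb R(z)$. For any remaining rows $A'$,
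$$\begin{bmatrix}\Phi\\A'\end{bmatrix}[\Omega_0\ \ \Omega]=\begin{bmatrix}\Phi\Omega_0&0\\A'\Omega_0&A'\Omega\end{bmatrix}.$$
So the rows $a_x\Omega$ and $a'_x\Omega$, $x\in X'$, satisfy the invariant.

At a single step, $a_x$ and $a'_x$ are polynomials of degree at most $n$. From the current $P$ we obtain
$$(P^0,P^1)=\frac{P}{\alpha_xa_x+\beta_xa'_x}\,(a_x,a'_x),$$
and then the updated $P$, by fast polynomial arithmetic. Up to logarithmic factors, the $n/l$ intervals of length $l$ cost $n^2l^{\omega-2}\le n^\omega$ in total. ∎

### D. Proof of Proposition 4

We first justify the certification test. The matrix $M(y[X])-R/\kappa$ preserves the span of $f_{X\cup S}$ and equals the scalar $\theta(y[X])-\tau/\kappa$ on its orthogonal complement. Factoring $\hat C_{X\cup S}$ gives its matrix $J$ in an orthonormal basis of the span. A symmetric $J$ is PSD exactly when $\det(I+zJ)$ has nonnegative coefficients, and Proposition 3 computes these.

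In the next two lemmas, $T_0\subseteq A\subseteq[D]$, and $U\subseteq A$ includes features independently with arbitrary probabilities $p_x>0$, equal to one on $T_0$.

**Lemma 1.** *We have $\mathbb E\,Z(y[U])=Z(\mathbf 1_A)$. If $T\sim\mu_{\mathbf 1_A}$ is independent of $U$, then $X=U\cup T$ has law $\Pr(U=X)Z(y[X])/Z(\mathbf 1_A)$, and $T$ given $X$ has law $\mu_{y[X]}$.*

*Proof.* The first claim holds because $Z$ is multi-affine. The others follow from the identity, for fixed $T\subseteq X$,
$$\Pr(U\cup T=X)=\Pr(U=X)\prod_{x\in T}p_x^{-1}.\tag{4}$$
∎

**Lemma 2.** *Write $M_A=M(\mathbf 1_A)$ and $\theta_A=\theta(\mathbf 1_A)$. Suppose $p_x\ge\min\{1,\Lambda^2\sigma_x(\mathbf 1_A)\}$ on $A$. Then $\mathbb E\,\theta(y[U])\le\theta_A$, and except with negligible probability,*
$$\tfrac12M_A\preceq G(y[U])+\theta_AI\preceq2M_A,\qquad\theta(y[U])\ge\theta_A/(8\Lambda).$$
*In that case $M(y[U])\succeq M_A/(16\Lambda)$.*

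*Proof.* The matrix $M_A^{-1/2}(G(y[U])-G(\mathbf 1_A))M_A^{-1/2}$ is a sum of independent centered terms. Their norms and their total variance are at most $\Lambda^{-2}$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $\frac12$ with probability at most $2De^{-\Lambda^2/10}$.

The claims about $\theta$ need proof only for a $k$-DPP. Let $T'$ be an independent sample of the $(k-1)$-DPP on $A$. Lemma 1, applied with $e_{k-1}$ and then with $e_k$, gives $\mathbb E\,\theta(y[U\cup T'])=\theta_A$. Monotonicity gives the bound on the mean.

For the lower bound, set $p'_x=p_x/(2\Lambda)$ if $p_x<1$, and $p'_x=1$ otherwise. Let $y'[\cdot]$ use these probabilities. We can couple $U$ so that it contains $\Lambda$ pairs $(U',U'')$ of sets with inclusion probabilities $p'$, all $2\Lambda$ sets being independent.

Consider one pair. Generate $T\sim\mu_{\mathbf 1_A}$ by sequential rejection, with proposals of $x$ arriving at Poisson rate $\pi_x\le2\sigma_x(\mathbf 1_A)$. The expected finishing time is $H_k$, so it finishes by time $4H_k$ with probability at least $3/4$. By then, features have been proposed independently with probabilities at most $\min\{1,4H_k\pi_x\}\le p'_x$, because $\Lambda\ge16H_k$. We may thus arrange that $T\subseteq U''$ with probability at least $3/4$, with $T$ independent of $U'$. (Barthelmé et al. (2023) observed this containment for elementary DPPs.)

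Lemma 1 gives $\mathbb E[1/\theta(y'[U'\cup T])]=1/\theta_A$. So $\theta(y'[U'\cup T])\ge\theta_A/4$ with probability at least $3/4$. When both events hold, $y[U]\ge y'[U'\cup T]/(2\Lambda)$. Since $\theta$ is monotone and homogeneous of degree one, $\theta(y[U])\ge\theta_A/(8\Lambda)$. All $\Lambda$ pairs fail with probability at most $2^{-\Lambda}$. ∎

**Finding $T_0$.** For a $k$-DPP, $\Gamma_kFW$ has rank at least $k$ by (G1). Cheung et al. (2013) find, with high probability, $k$ independent columns of a matrix with $z$ nonzero entries, $D$ columns and rank at least $k$ in $O((z+k^\omega)\log D)$ operations. We repeat their algorithm until $\det(\hat C_{T_0})>0$.

**An attempt with budget $n$.** Let $h=\lceil\log_2D\rceil$ and $A_h=[D]$. Form $A_i$ from $A_{i+1}$ by deleting each feature outside $T_0$ independently with probability $\frac12$. Start with $p=\mathbf 1$. For $i=0,\dots,h$:

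1. Draw $\Lambda$ independent subsets $U$ of $A_i$ with probabilities $p$. Abort if any has more than $n$ elements.
2. Let $r=y[U]$ for the first subset, and let $\tau$ be the least value of $\theta(y[U])$.
3. Let $q_x$ be four times the mean of $\xi_x^2$ over $16\Lambda$ probes. Recompute $p$ by (3).

An attempt costs $\tilde O(Dn+n^\omega)$. We make $\Lambda$ attempts for each of $n=1,2,4,\dots$ and return the first that completes. Every attempt with $n\ge D$ completes.

**Accuracy.** Condition on the sets $A_i$ and ignore aborts. Suppose the hypothesis of Lemma 2 holds at stage $i$, as it does at stage zero. Except with negligible probability, $\theta_{A_i}/(8\Lambda)\le\tau\le2\theta_{A_i}$, where the upper bound applies Markov's inequality to each subset. Thus $M_{A_i}/(16\Lambda)\preceq R\preceq4M_{A_i}$. Equation 2 and chi-squared tails give $K_{xx}\le q_x\le16K_{xx}$, again except with negligible probability. Hence
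$$\sigma_x(\mathbf 1_{A_i})/4\le q_x\le256\Lambda\,\sigma_x(\mathbf 1_{A_i}).\tag{5}$$
As $\sigma_x$ is nonincreasing, the hypothesis holds at stage $i+1$. A union bound covers all stages and attempts.

**Time.** By (5), the probabilities used at stage $i+1$ sum to at most
$$k+1+256\Lambda^4\sum_{x\in A_{i+1}\setminus T_0}\min\{1,\sigma_x(\mathbf 1_{A_i})\}.$$
With $\rho=\rho_x(\mathbf 1_{A_i\setminus x})\ge\sigma_x(\mathbf 1_{A_i})$, each summand is at most $2\rho/(1+\rho)=2\rho_x(\mathbf 1_{A_i\cup x})$. Given $A_{i+1}$, this quantity is independent of the event $x\in A_i$, which has probability $\frac12$. The sum therefore has expectation at most $4\,\mathbb E\,m(\mathbf 1_{A_i})\le4k$. Also $\mathbb E|A_0|\le k+1$.

By the Markov and Chernoff inequalities, there is an $n^*=\tilde O(k)$ such that an attempt with $n\ge n^*$ completes with probability at least $\frac12$. So the budget exceeds $2n^*$ only with negligible probability, and even then the attempts cost only $\mathrm{poly}$. ∎

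### E. Proof of Proposition 5

**Exactness.** Condition on a certified $U$ and on the chosen block. For a centered Gaussian vector with covariance $\Sigma$, we have $\mathbb E e^{-t\|\xi\|^2}=\det(I+2t\Sigma)^{-1/2}$. So Line 4 returns heads with exactly the probability $a$ of Line 5. We claim that $a\le b$ for every $T$.

Take $S'$ from (G3). The span of $\{c_x:x\in S\cup S'\}$ is invariant under $R$, and $R=\tau I$ on its complement. Accordingly $K=K'+K''$, where both parts are PSD, $\mathrm{rank}(K')\le2|S|$, and $K''_{xx}\le2\eta_x$. Proposition 1(a), Proposition 1(c) and certification give
$$\frac1b\le\frac{Z(y[U]+\mathbf 1_E)}{Z(y[U])}\le\det(I+2\kappa K_E)\le\det(I+2\kappa K'_E)\,e^{2\kappa\,\mathrm{tr}K''_E}.$$
Only minors of order at most $2|S|$ contribute to the last determinant. For these, $K'_A\preceq K_A\preceq2\tilde K_A$ by (2). Therefore
$$\det(I+2\kappa K'_E)=\sum_{A\subseteq E}\det(2\kappa K'_A)\le\sum_{A\subseteq E}\det(4\kappa\tilde K_A)=\det(I+4\kappa\tilde K_E).$$
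This proves the claim. If $U$ is not certified, then $a=0\le b$.

Line 7 is thus valid, and the overall probability of heads is $\mathbb E\,b$. By (4), applied to $T\setminus E$, the set $X$ has law $\Pr(U=X)Z(y[X]+\mathbf 1_E)/Z(\mathbf 1)$. Hence
$$\mathbb E\,b=\frac{\mathbb E\,Z(y[U])}{Z(\mathbf 1)}=\frac{Z(\mathbf 1_{[D]\setminus E})}{Z(\mathbf 1)}=\mu(T\cap E=\emptyset).$$

**Time.** Every line takes $\mathrm{poly}$ time. Assume accuracy. By Lemma 2 and a Chernoff bound, $U$ is certified and has size $\tilde O(k)$, except with negligible probability. Line 4 then returns, because $E=\emptyset$.

Line 2 costs $\tilde O(Ds+s^\omega)$, since
$$\Gamma'P_S^\perp F=\Gamma'F-(\Gamma'F)_{:,S}\,C_S^+\,C_{S,:}.$$
By (G1), the average of $\eta_x$ over the blocks of $\Gamma_s$ is at most $2\|P_S^\perp f_x\|^2/\tau\le2K_{xx}$. So at least half of these blocks have $\sum_x\eta_x\le4\sum_xK_{xx}=\tilde O(k)$. Except with negligible probability, we choose such a block, and $\xi_x^2,\xi_x'^2\le4\Lambda K_{xx}$ for all $x$. A Chernoff bound then shows that only $\tilde O(k)$ features are flagged. Testing them costs $\tilde O(k^\omega)$. ∎

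### F. Proof of Proposition 6

**Exactness.** Given the other features, $\nu$ weights the presence and absence of $x$ in the ratio $p_x(1+\rho/p_x):(1-p_x)$. So $\nu$ is stationary. Think of $X_0\sim\nu$ as drawn at the outset, independently of the clocks. Then $X_{2\Lambda}\sim\nu$. By Lemma 1, it suffices to show that $X^-=X_{2\Lambda}$ whenever Line 5 returns.

Call time $t$ *safe* if $\rho_x(y[U_t\setminus x])\le p_x/50$ for all light $x\notin E$. For such an $x$ and a certified core $A$,
$$\rho_x(y[A])\le2\kappa K_{xx}\le400\Lambda q_x\le400p_x/\Lambda^2\le p_x/100.$$
If $x\in A$ and $u=\rho_x(y[A\setminus x])/p_x$, this says $u/(1+u)\le1/100$, so $u\le1/50$. Throughout its interval, $U_t$ contains the core. Hence, if the test in Line 2 passes, all times in $[\Lambda,2\Lambda]$ are safe.

We need the same bound for the last ring of each feature before time $\Lambda$. **The test in Line 2 is therefore to be applied to all cores, $i=0,\dots,2\Lambda-1$.** We also couple the initial state with the marks at time zero by taking $X_0=U_0\cup T'$, where $T'\sim\mu(\cdot\mid T\cap E=\emptyset)$ is independent of all clocks and marks. This is how Line 6 draws $X_0$. By Lemma 1, $X_0\sim\nu$, and it is independent of the rings and their marks, as stationarity requires.

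Since $a_x\ge p_x$, we now have $U_t\subseteq X_t$ for all $t\ge0$. When the test passes, all of $[0,2\Lambda]$ is safe, so $a_x\le2p_x$ at every ring. As every clock rings by time $\Lambda$, it follows that $U_\Lambda\subseteq X_\Lambda\subseteq U_\Lambda^+$. Because $a_x$ is nonincreasing, the updates of Line 4 preserve
$$U_t\subseteq X^-\subseteq X_t\subseteq X^+.$$
Inactive features stay outside all these sets, so their rings can be skipped. This proves exactness.

**Coalescence.** Define $X^\pm$ for every outcome by applying the rule of Line 4 to all light $x\notin E$. Then $U_t\subseteq X^-\subseteq X^+$ always holds. Put
$$\Delta=X^+\setminus X^-,\qquad\Phi=\log\frac{Z(y[X^+])}{Z(y[X^-])}\ge0,\qquad\Psi=|\Delta|+2\Phi.$$
We bound the drift of $\Psi$ at a safe time. For light $x\notin E$ let
$$u_x=\frac{\rho_x(y[X^-\setminus x])}{p_x},\qquad l_x=\frac{\rho_x(y[X^+\setminus x])}{p_x},\qquad d_x=\log\frac{1+u_x}{1+l_x}.$$
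Then $0\le l_x\le u_x\le0.02$ and $d_x\le u_x-l_x\le1.02\,d_x$. After a ring, $x$ lies in $X^+$ with probability $a^+=a_x(X^-)$ and in $X^-$ with probability $a^-=a_x(X^+)\ge p_x$. We have
$$a^+-a^-=\frac{p_x(1-p_x)(u_x-l_x)}{(1+p_xu_x)(1+p_xl_x)}\le1.02\,p_xd_x.$$
So the drift of $|\Delta|$ is at most $1.02\sum_xp_xd_x-|\Delta|$.

The part of $\Phi$ that depends on the membership of $x$ is
$$\mathbb 1[x\in X^+]\log(1+l_x)-\mathbb 1[x\in X^-]\log(1+u_x).$$
Before a ring this is at least $-d_x\mathbb 1[x\in X^-]$. Afterwards its mean is $(a^+-a^-)\log(1+l_x)-a^-d_x\le-0.97\,p_xd_x$. So the drift of $\Phi$ is at most
$$-0.97\sum_xp_xd_x+\sum_{x\in X^-\text{ light}}d_x.$$

To bound the last sum, let $\pi^\pm$ be the marginals of $\mu_{y[X^\pm]}$. Every $x\in X^-$ has $\pi^-_x\ge\pi_x^+$, and a light one has
$$\pi_x^--\pi_x^+=\frac{u_x}{1+u_x}-\frac{l_x}{1+l_x}\ge\frac{d_x}{1.05}.$$
Since the expected size $m$ is nondecreasing,
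$$\sum_{x\in X^-}(\pi^-_x-\pi_x^+)\le\sum_{x\in\Delta}\pi_x^+\le0.02\,|\Delta|.$$
The last sum is therefore at most $0.03|\Delta|$, and the drift of $\Psi$ is at most $-0.94|\Delta|$.

Adding the members of $\Delta$ to $X^-$ one at a time shows that $\Phi\le0.02|\Delta|$. So the drift is at most $-0.9\Psi$, and $e^{0.9(t-\Lambda)}\Psi$, stopped at the first unsafe time after $\Lambda$, is a nonnegative supermartingale. If time $\Lambda$ is safe, it starts below $2D$. Hence the probability that the test passes but $X^-\ne X^+$ at time $2\Lambda$ is at most $2De^{-0.9\Lambda}$, which is negligible.

**Time.** The total cost is always at most $\mathrm{poly}$ times one plus the number of rings, if Proposition 3 is applied in batches of $\mathrm{poly}$ steps. It therefore has $\mathrm{poly}$ second moment.

Assume accuracy, so that $E=\emptyset$. Each of the $2\Lambda$ cores contains the light features independently with probabilities $p_x/e\ge\Lambda^2\sigma_x(\mathbf 1)$. Its weights are at least $1/e$ times those in Lemma 2. Except with negligible probability, each core $A$ thus satisfies
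$$M(y[A])\succeq\frac{M(\mathbf 1)}{16e\Lambda}\succeq\frac{R}{64e\Lambda}\succeq\frac R\kappa.$$
Some clock is silent until time $\Lambda$ with probability at most $De^{-\Lambda}$. So Line 6 is reached with negligible probability.

By Chernoff bounds, except with negligible probability, there are $\tilde O(k)$ active features and every clock rings at most $10\Lambda$ times. The tests in Lines 1 and 2 then cost $\tilde O(D+k^\omega)$. The locations of all rings are known in advance, so Line 4 takes two instances of Proposition 3, at cost $\tilde O(k^\omega)$. Line 5 costs the same. ∎

### G. Proofs of Proposition 7, Theorem 1 and Corollary 1

*Proposition 7.* Assume $t\ge1$. Since $\|u_j\|\le1$, (G2) gives $\|u_j\|^2/8\le\phi_j\le2\|u_j\|^2$. So the probability of keeping a passed draw lies in $[\frac1{16},1]$. A draw equals $j$, passes, and is kept with probability proportional to $\ell_j\|u_j\|^2=\|v_j\|^2$. The kept draws are therefore independent proposals with the law required by sequential rejection, and the output is exact.

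We have $\sum_j\ell_j\le D$ and $\sum_j\|v_j\|^2=t$. So a draw passes with probability at least $t/(8D)$, and a round uses at most $8D$ draws on average. After the truncated $\Gamma_t$ has been multiplied by $Q$ once, each draw costs $O(t)$. Matrix products give $u_j$, $\phi_j$ and the kernel entries for the passed draws and $Y$ in $\tilde O(t^\omega)$ time.

The acceptance probabilities are ratios of principal minors. Proposition 3 supplies them if we treat repeated draws as distinct indices and set $(\alpha_j,\beta_j)=(0,1)$ on accepted items. By Wald's identity, at most $16tH_t$ passed draws are needed on average. The expected number of rounds is thus at most $1+16H_t$. ∎

*Theorem 1.* The matrix $C$ and the scores $\ell_j$ cost $O(ND^{\omega-1})$, the alias table costs $O(N)$, and $F$ and $\Gamma F$ cost $\tilde O(D^\omega)$. Preprocessing succeeds when $\Gamma$ is good, which has probability at least $1-\delta$ by Proposition 2.

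Given any $R$ and $q$, Propositions 5 and 6 show that $T\sim\mu$. Proposition 7 and Equation 1 then show that $Y$ is exact. Inaccuracy has negligible probability and leads to $\mathrm{poly}$ expected cost. Under accuracy the coin always shows heads, and the feature phase costs $\tilde O(Dk+k^\omega)$ in expectation. For a DPP, $t$ is a sum of independent Bernoulli variables with total mean at most $k$ (Hough et al., 2006). Hence $\mathbb E\,t^\omega\le(\mathbb E\,t^3)^{\omega/3}=O(k^\omega)$, which bounds the item phase. ∎

*Corollary 1.* Set $\delta=\frac12$ in $\Lambda$ and omit $\Gamma$. Find $T_0$ by block elimination on $\hat C$, examining $k$ new features at a time. In Proposition 4, compute $q_x=K_{xx}$ exactly, in batches of $s$. Both changes cost $\tilde O(Dk^{\omega-1})$ in expectation. Now $E=\emptyset$ always, so Algorithm 2 is not needed. In the item phase, keep each alias draw with probability $\|u_j\|^2$, evaluated in batches of $t$. This takes $\tilde O(D)$ draws on average, at $O(t^{\omega-1})$ each. ∎

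### H. Proof of Theorem 2

Henzinger et al. (2015, Theorem 2.2) show that the conjecture extends to rectangular matrices. For $n_1=\lfloor n_2^\gamma\rfloor$ and any $\epsilon'>0$, no algorithm with polynomial preprocessing and error probability at most $1/3$ multiplies an $n_1\times n_2$ Boolean matrix by online vectors in $O((n_1n_2)^{1-\epsilon'})$ time per vector.

**Finding a witness.** Let $A$ be an $n\times n'$ Boolean matrix with $n\le n'$. Given $I\subseteq[n]$ and $J\subseteq[n']$, a *witness* is an $i\in I$ with $A_{iJ}\ne0$. Use items $0,1,\dots,2n$, padded with zero items so that $N\ge D$. Let $a=10(n+1)$, and let $\mathbf e_i$ be the unit vector of item $i$. The rows of $B$ are:

- $\mathbf e_0$;
- $a\,\mathbf e_i$ for $i\in[2n]$;
- $aA_{:,j}$ for $j\in[n']$, supported on items $1,\dots,n$.

Let $S=([n]\setminus I)\cup(n+I)$, so $|S|=n$. Give weight one to $\mathbf e_0$, to $a\,\mathbf e_i$ for $i\in S$, and to $aA_{:,j}$ for $j\in J$. Give all other rows weight zero. For a $k$-DPP take $k=n+1$. Then $\hat L=1\oplus L'$, where $L'$ is supported on $S\cup I$ and has at least $n$ eigenvalues of size $a^2$ or more. In both models $k=\Theta(n)$. An item of $I$ can be sampled only if it is a witness.

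Suppose a witness exists, and take $j\in J$ with $A_{Ij}\ne0$. The Gram matrix of $\{\mathbf e_i\}_{i\in S}$ and $A_{:,j}$ has determinant at least one, trace at most $2n$, and $n-1$ eigenvalues equal to one. Its least eigenvalue is thus at least $1/(n+1)$. So the $(n+1)$st largest eigenvalue of $L'$ satisfies $\lambda_{n+1}\ge100(n+1)$.

It follows that the DPP contains at least $n+1$ items other than $0$ with probability at least $0.99$. The same holds for the $k$-DPP, since $e_{n+1}(L')\ge\lambda_{n+1}e_n(L')/(n+1)\ge100\,e_n(L')$. Such a sample meets $I$.

A proposed witness can be checked in $O(n')$ time. Run logarithmically many independently preprocessed copies of the assumed sampler, stopping each at ten times its expected time bound. Each finds a witness with probability at least $0.99-0.25-0.1$. When $n=\Theta(n'^{\gamma})$, we therefore find a witness, or correctly report that none exists, with any desired inverse-polynomial error in $O((nn')^{1-\epsilon''})$ time, for some $\epsilon''>0$.

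**Computing products.** We finish with the usual blocking argument. Cut the $n_1\times n_2$ matrix into $O(nn')$ blocks of size $n\times n'$, where $n=\lceil\sqrt{n_1}\rceil$ and $n'=\lceil\sqrt{n_2}\rceil$, and preprocess each. Given a vector, search each block repeatedly for a witness among the rows not yet known to have output one. Each search finishes a block or settles a row, so there are $O(nn'+n_1)=O(nn')$ searches. The time per vector is $O((n_1n_2)^{1-\epsilon''/2})$, contradicting the conjecture. ∎
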